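# CLEAN & DIRTY: The Oracle Complexity of Quadratic Approximation for Dirty Statistical Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A "dirty" estimator is usually computed by solving a sequence of "clean" problems, each consisting of one regularizer plus a quadratic. We determine how many clean problems are needed, and how much is gained by choosing the quadratics adaptively. Suppose that the loss and the regularizers are Lipschitz, and the solution is bounded, in the $\ell_1$ norm or the nuclear norm. In high dimension, every method that uses Euclidean proximal maps has worst-case error $\Omega(T^{-1/2})$ after $T$ calls. We give a variable-metric method with error $O(\log n/T)$ for the $\ell_1$ norm and $O(\log^{3/2}n/T)$ for the nuclear norm. The first rate is optimal, and the second is optimal up to a factor $\sqrt{\log n}$, even if the quadratics may be replaced by arbitrary convex functions. We then treat all norms. The dimension-free rate $1/T$ of ADMM in Hilbert space is attainable in a family of normed spaces closed under $\ell_2$-sums if and only if their UMD (unconditional martingale difference) constants are bounded.

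## 1 Introduction

Many high-dimensional models write the unknown parameter as a sum of components with different structures, such as sparse plus low-rank [5] or sparse plus group-sparse [15]. The resulting "dirty" estimators [28] solve

$$\min_{\theta_1,\dots,\theta_k}\ F(\theta):=\mathcal L\Big(\sum_{r=1}^k\theta_r\Big)+\sum_{r=1}^k\mathcal R_r(\theta_r).\tag{1}$$

General-purpose methods for (1) handle one regularizer at a time, through *clean* problems

$$\min_\theta\ \mathcal R_r(\theta)+\tfrac12(\theta-c)^TH(\theta-c).\tag{2}$$

Proximal gradient methods and ADMM take $H$ to be a multiple of the identity. Hsieh, Dhillon, Ravikumar, Becker and Olsen [13] let $H$ vary, concentrate the updates on an active subspace, and report large speedups. Their analysis assumes that the coupled quadratic problem in all $k$ components is solved exactly, so it does not count the clean problems. This leaves open a question about the approach as a whole: does the freedom to choose $H$ reduce the number of clean problems that a dirty model requires?

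In Euclidean geometry, ADMM has error $O(1/T)$ [12], which is optimal for proximal oracles [27]. Structured parameters, however, are naturally measured in the $\ell_1$ norm or the nuclear norm. There the ADMM bound becomes $\sqrt n/T$. Bregman ADMM [26] still measures the multiplier in the Euclidean norm. Mirror descent [19] avoids the factor $\sqrt n$, but its rate is $\sqrt{\log n/T}$.

Our **algorithmic contribution** is a rule for choosing $H$ that gives the rate $1/T$ with polylogarithmic dependence on the dimension. The rule is a soft form of active subspace selection. It needs no smoothness, strong convexity, incoherence or strict complementarity.

Our **theoretical contribution** is to show that a variable metric is necessary for this rate, that more general subproblems give almost nothing further, and to identify the geometries in which the rate is possible. The table gives the minimax error for a fixed $k\ge2$, when $n$ exceeds a fixed power of $T$ and $T\ge\log n$.

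| Reference norm | Euclidean proximal maps | Arbitrary quadratics, or arbitrary convex functions |
|---|---|---|
| $\ell_1$ on $\mathbb R^n$ | $\Omega(T^{-1/2})$ | $\Theta(\log n/T)$ |
| nuclear on $\mathbb R^{n\times n}$ | $\Omega(T^{-1/2})$ | $\Omega(\log n/T)$ and $O(\log^{3/2}n/T)$ |

For a general norm with UMD constant $\beta$, convex subproblems give error $O(\beta^2/T)$. On $\ell_2$-sums of copies of the space, no method beats $\Omega(\beta/T)$ for large $T$.

The closest earlier work is Sherman's area convexity [20], which gives the rate $\log n/T$ for bilinear games between a box and a simplex. Our $\ell_1$ upper bound is a splitting counterpart of that result. Its matrix extension in [16] keeps a box on one side, whereas our nuclear norm bound has a matrix ball on both sides. Multiplicative reweighting of least-squares problems appears in [6, 9], where a non-Lipschitz affine constraint is present and the iteration bounds grow like $n^{1/3}$. Splitting methods in reflexive Banach spaces are known to converge [7]. In online learning, martingale type governs mirror descent [22], and the UMD property governs data-dependent regret bounds [10]. Recent work studies learned metrics [24], weak proximal oracles [11], and first-order complexity in mismatched geometries [3]. To our knowledge, the nuclear norm rate, the separation between fixed and variable metrics, and the characterization are new.

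Our results count clean problems, not arithmetic operations. The lower bounds treat the regularizers as black boxes, so they do not concern any particular pair of norms. We do not close the gap between $\beta$ and $\beta^2$.

**Outline of the paper.** Section 2 defines the model. Section 3 presents the algorithm. Section 4 states the upper and lower bounds, and Section 5 gives applications. All proofs are in the Appendix.

## 2 Background

**Problem class.** Fix a finite-dimensional normed space $X$ with *reference norm* $\|\cdot\|$ and dual norm $\|\cdot\|^*$. We write $|\cdot|$ for the Euclidean norm. The functions $\mathcal L,\mathcal R_1,\dots,\mathcal R_k$ are convex and $G$-Lipschitz on $X$, and (1) has a minimizer with $\sum_r\|\theta_r\|\le R$. The numbers $G$ and $R$ are known. The *error* of $\hat\theta$ is $F(\hat\theta)-\min F$. Section 5.1 discusses losses that are not Lipschitz.

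**Oracles.** A *call* names one function $f\in\{\mathcal L,\mathcal R_1,\dots,\mathcal R_k\}$ and a finite convex function $h$ such that $h-G\|\cdot\|$ is coercive. It returns a minimizer $\theta$ of $f+h$, the value $f(\theta)$, and a vector $g\in\partial f(\theta)\cap(-\partial h(\theta))$. The oracle breaks ties. There are three kinds of call:

- *Euclidean:* $h(\theta)=|\theta-c|^2/(2\sigma)$, with any step size $\sigma>0$.
- *Quadratic:* $h$ is any positive definite quadratic, as in (2).
- *General:* $h$ is arbitrary.

Computation between calls is unrestricted, and so is the output. Let $\mathcal E_T(X)$ be the minimax expected error of randomized algorithms that make $T$ general calls, for $k=2$ and $G=R=1$.

**Reference norms.** Let $\mathbb S^N$ be the symmetric $N\times N$ matrices, with trace norm $\|\cdot\|_{\rm tr}$ and operator norm $\|\cdot\|_{\rm op}$. A norm is a *quotient of order $N$* if
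$$\|\theta\|=\min\{\|Z\|_{\rm tr}:\Pi Z=\theta\}$$
for a linear map $\Pi$ from $\mathbb S^N$ onto $X$. The quotient is *diagonal* if $\Pi Z$ depends only on the diagonal of $Z$. Examples include:

- Sparse vectors: the $\ell_1$ norm is a diagonal quotient with $N=n$. So is every atomic norm with $N$ pairs of atoms.
- Low-rank matrices: for the nuclear norm on $\mathbb R^{p\times q}$, take $N=p+q$ and let $\Pi Z$ be twice the off-diagonal block.
- Superpositions: direct sums and infimal convolutions of quotients are quotients, and the orders add. This covers the $(1,2)$-group norms and the sparse plus low-rank norm.

**UMD constants.** The constant $\beta(X)$ is the least $\beta$ such that
$$\mathbb E\Big\|\sum_j\alpha_jd_j\Big\|^2\le\beta^2\,\mathbb E\Big\|\sum_jd_j\Big\|^2$$
for all finite $X$-valued martingale difference sequences $(d_j)$ and all predictable $\alpha_j\in[-1,1]$. The first term $d_0$ need not be centered. We use two standard facts [14, Section 4.2]. First, $\beta(X^*)=\beta(X)$. Second, the constant is unchanged if we allow only deterministic signs and martingales on $\{\pm1\}^m$, with the coordinate filtration, that start at zero. Directly from the definition, $\beta(\ell_2^N(X))=\beta(X)$, where $\ell_p^N(X)$ is the $\ell_p$-sum of $N$ copies of $X$.

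## 3 The proposed framework

We treat the loss as one more component. Put $K=k+1$, $f_0(\theta)=\mathcal L(-\theta)$ and $f_r=\mathcal R_r$. Problem (1) is then to minimize $\sum_{r=0}^kf_r(\theta_r)$ subject to $\sum_{r=0}^k\theta_r=0$. Rescale so that $G=1$ and $2R=1$. There is then a minimizer $\theta^\circ$ with $\sum_{r=0}^k\|\theta^\circ_r\|\le1$. Both of our upper bounds use the following standard certificate.

**Lemma 1.** *Let $g_{t,r}\in\partial f_r(\theta_{t,r})$, and suppose that*
$$\sum_{t=1}^T\sum_{r=0}^k\langle g_{t,r}-y^\circ,\ \theta_{t,r}-\theta_r^\circ\rangle\le C\qquad\text{whenever }\|y^\circ\|^*\le1.\tag{3}$$
*Then the averages $\hat\theta_r=\frac1T\sum_t\theta_{t,r}$, $r=1,\dots,k$, have error at most $C/T$.*

### 3.1 Quadratic Approximation

For a quotient norm it suffices to work on $\mathbb S^N$ with the functions $f_r\circ\Pi$. Indeed, consider a quadratic call to $f_r\circ\Pi$ with center $Z_0$ and inverse metric $\mathcal A$. Call $f_r$ with center $\Pi Z_0$ and inverse metric $\Pi\mathcal A\Pi^T$. If this returns the subgradient $g$, the required minimizer is $Z_0-\mathcal A\Pi^Tg$.

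The algorithm maintains a multiplier $y$, centers $x_r$ that sum to zero, and a matrix $A\succ0$. The inverse metric is
$$\mathcal A(V)=\tfrac12(AV+VA),\qquad\text{so that}\qquad\langle V,\mathcal A(V)\rangle=\operatorname{tr}(AV^2).$$
For the $\ell_1$ norm, $H$ is diagonal. For the nuclear norm, $H^{-1}$ is a Kronecker sum.

The multiplier is updated by averaging subgradients, as in Spingarn's method [21]. The centers are updated by matrix exponential weights with the second-order correction of [23].

### 3.2 Soft Active Subspace Selection

The large eigenvalues of $A$ mark the directions in which the clean solvers may move freely. Initially all directions are nearly fixed. We enlarge $A$ multiplicatively in the directions where the subgradients disagree with the multiplier.

---

**Algorithm 1: Variable-metric splitting for dirty models**

**Input:** functions $f_0,\dots,f_k$ on $\mathbb S^N$, a step size $\eta\le1/4$, and a number of rounds $T$.

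Set $y=0$, $A=I/(KN)$ and $S_r=Q_r=0$. For $t=1,\dots,T$:

1. Let $Z_r^\pm=\exp(\mp\eta S_r-\eta^2Q_r)$ and $W=\sum_r\operatorname{tr}(Z_r^++Z_r^-)$. Put $\tilde x_r=(Z_r^+-Z_r^-)/W$ and $x_r=\tilde x_r-\frac1K\sum_s\tilde x_s$.
2. For each $r$, compute $\theta_r=\operatorname{argmin}_\theta\ f_r(\theta)-\langle y,\theta\rangle+\frac12\langle\theta-x_r,\mathcal A^{-1}(\theta-x_r)\rangle$.
3. Let $D_r=\mathcal A^{-1}(x_r-\theta_r)$, $\ \bar D=\frac1K\sum_rD_r$, $\ E_r=D_r-\bar D$ and $P=\frac1{8K}\sum_rD_r^2$.
4. Update $y\leftarrow y+\bar D$, $\ S_r\leftarrow S_r+E_r$, $\ Q_r\leftarrow Q_r+E_r^2$ and $A\leftarrow A^{1/2}(I+P)A^{1/2}$.

**Output:** the averages of $\theta_1,\dots,\theta_k$ over the rounds.

---

The update of $A$ has two properties.

**Property (I).** The matrix $A$ increases in the semidefinite order, and its trace increases by $\operatorname{tr}(AP)$. Hence the cost of changing the metric is covered by the progress of the round.

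**Property (II).** The total disagreement $\sum_tP_t$ is only polylogarithmic in the growth of $A$. This is immediate for commuting matrices. The next lemma proves it in general.

**Lemma 2.** *Let $A_1=aI\in\mathbb S^N$ with $a>0$, and let $A_{t+1}=A_t^{1/2}(I+P_t)A_t^{1/2}$ with $0\preceq P_t\preceq I/2$. If $A_{T+1}\preceq e^\ell aI$, then*
$$\Big\|\sum_{t=1}^TP_t\Big\|_{\rm op}\le\tfrac13\,\ell\,(\ell+2\log N+16).$$
*If all $P_t$ are diagonal, the bound improves to $3\ell/2$.*

The proofs of Lemmas 1 and 2 are in Appendix 6.1.

## 4 Convergence

We first give the rate of Algorithm 1. Each round makes $K=k+1$ quadratic calls.

**Theorem 1.** *Let the reference norm be a quotient of order $N$, and put $\Lambda=\log(2KN)$. With $\eta=1/(12\sqrt{K\Lambda})$, Algorithm 1 has error at most*
$$\frac{60\,GR\,\sqrt K\,\Lambda^{3/2}}{T}.$$
*For a diagonal quotient and $\eta=1/(5\sqrt K)$, the error is at most $24\,GR\sqrt K\,\Lambda/T$.*

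The proof is in Appendix 6.2. Next we show that no choice of scalar step sizes can replace the variable metric. Below, $c$ and $C$ denote positive absolute constants.

**Theorem 2.** *Take the $\ell_1$ norm on $\mathbb R^n$ or the nuclear norm on $\mathbb R^{n\times n}$, with $n\ge CT^{10}$. For every $k\ge1$, every randomized algorithm that makes $T$ Euclidean calls has worst-case expected error at least $GR/(80\sqrt T)$. This holds even if the loss is known in full.*

The proof is in Appendix 6.3. Thus the number of clean problems needed for accuracy $\varepsilon$ falls from $\varepsilon^{-2}$ to $\varepsilon^{-1}$, up to logarithms, when the metric may vary. More general subproblems do not reduce it further.

**Theorem 3.** *For the same two spaces $X$, if $n\ge CT^{12}$, then $\mathcal E_T(X)\ge c\min\{1,\log n/T\}$.*

Finally, we determine the geometries that allow the rate $1/T$.

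**Theorem 4.** *Let $X$ be any nonzero finite-dimensional normed space.*

*(a) A deterministic algorithm with $T$ rounds of $K$ general calls has error at most $2K(K+1)\,\beta(X)^2\,GR/T$.*

*(b) For every sufficiently large $T$ there is an $N$ with $\mathcal E_T(\ell_2^N(X))\ge\beta(X)/(768\,T)$.*

*Consequently, if a family $\mathcal X$ of such spaces is closed under $X\mapsto\ell_2^N(X)$, then*
$$\sup_{X\in\mathcal X}\ \sup_T\ T\,\mathcal E_T(X)<\infty\quad\Longleftrightarrow\quad\sup_{X\in\mathcal X}\beta(X)<\infty.$$

Part (a) is proved in Appendix 6.4. We do not claim that its algorithm is computationally efficient. Part (b) and Theorem 3 are proved in Appendix 6.5.

## 5 Applications

### 5.1 Sparse, group-sparse and low-rank components

Consider the multi-task model of [15], with $d$ features, $m$ tasks and penalty $\lambda_S\|S\|_1+\lambda_B\|B\|_{1,\infty}$. Take an averaged hinge or logistic loss, with features bounded by one. For the entrywise $\ell_1$ norm we may use $G=\max(1,\lambda_S,\lambda_B)$. Theorem 1 gives accuracy $\varepsilon$ after $O(GR\log(2dm)/\varepsilon)$ clean problems, all with diagonal metrics. No condition on the correlations between features is needed.

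The theorem also gives relative error for noiseless demixing, that is, for minimizing $\sum_r\mathcal R_r(\theta_r)$ subject to $\sum_r\theta_r=b$. Suppose that the $\mathcal R_r$ are norms with $\|\cdot\|/\kappa\le\mathcal R_r\le\|\cdot\|$ for a quotient norm. Use the exact penalty $\mathcal L=\|\cdot-b\|$, with $G=1$ and $R=\kappa\|b\|$, and add the final residual to $\theta_1$. The optimal value is at least $\|b\|/\kappa$. Hence $O(\kappa^2\sqrt K\Lambda^{3/2}/\varepsilon)$ rounds give a $(1+\varepsilon)$-approximation.

The same device handles other losses that are not Lipschitz. Replace $\mathcal L$ by $\inf_z\{\mathcal L(z)+G\|\cdot-z\|\}$, which leaves the optimal value unchanged. A call to the loss then also involves the reference norm. If the loss is $M$-smooth in the $\ell_1$ or nuclear norm, accelerated Bregman methods [25] give $O(MR^2\log n/T^2)$ with general calls. That bound is better than ours once $T$ exceeds about $MR/G$.

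### 5.2 Splitting in other geometries

For each $1<q<\infty$, the $\ell_q$ norms and the Schatten $q$-norms have UMD constants bounded independently of the dimension [14]. Theorem 4(a) therefore gives a dimension-free rate $1/T$ in these geometries. For $q>2$, subgradient methods are limited to $T^{-1/q}$ [19].

On the other hand, there are uniformly convex spaces without the UMD property [2]. On their finite-dimensional subspaces and the $\ell_2$-sums of these, mirror descent has a dimension-free polynomial rate [22]. By Theorem 4(b), no splitting method has a dimension-free rate $1/T$ there.

## 6 Appendix

### 6.1 Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Let $\hat s=\sum_{r=0}^k\hat\theta_r$. Since $\sum_r\theta_r^\circ=0$, the subgradient inequality and Jensen's inequality turn (3) into
$$\sum_rf_r(\hat\theta_r)-\langle y^\circ,\hat s\rangle-\min F\le C/T.$$
Maximize over $y^\circ$, and use $\mathcal L(\hat\theta_1+\dots+\hat\theta_k)=f_0(\hat\theta_0-\hat s)\le f_0(\hat\theta_0)+\|\hat s\|$. □

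*Proof of Lemma 2.* The diagonal case follows from $\log(1+z)\ge2z/3$ on $[0,1/2]$. In general, the same inequality gives
$$\sum_t\operatorname{tr}P_t\le\tfrac32\sum_t\log\det(I+P_t)\le\tfrac32N\ell.\tag{4}$$

Fix $t$, and write $A=A_t$, $A'=A_{t+1}$, $P=P_t$ and $C_s=A^{1/2}(A+s)^{-1}$ for $s>0$. The matrix $Z=(A+s)^{-1/2}(A'-A)(A+s)^{-1/2}$ lies between $0$ and $I/2$, so $I-(I+Z)^{-1}\succeq\frac23Z$. Therefore
$$\log A'-\log A=\int_0^\infty\big[(A+s)^{-1}-(A'+s)^{-1}\big]\,ds\ \succeq\ \frac23\int_0^\infty C_sPC_s\,ds.\tag{5}$$

Let $J=[a/N,\ ae^\ell N]$ and $B=\int_JC_s\,ds/(\pi\sqrt s)$. For $\alpha>0$, the function $\sqrt\alpha/(\pi\sqrt s(\alpha+s))$ has antiderivative $\frac2\pi\arctan\sqrt{s/\alpha}$. All eigenvalues of $A$ lie in $[a,ae^\ell]$, so $\|I-B\|_{\rm op}\le4/(\pi\sqrt N)$.

For a unit vector $v$, the Cauchy–Schwarz inequality and (5) give
$$|P^{1/2}Bv|^2\le\int_J\frac{ds}{\pi^2s}\int_J|P^{1/2}C_sv|^2\,ds\le\frac{3(\ell+2\log N)}{2\pi^2}\,v^T(\log A'-\log A)v.$$
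Since $v^TPv\le2|P^{1/2}Bv|^2+2|P^{1/2}(I-B)v|^2$, we obtain
$$v^TPv\le\frac{3(\ell+2\log N)}{\pi^2}\,v^T(\log A'-\log A)v+\frac{32}{\pi^2N}\operatorname{tr}P.$$
Sum over $t$. The logarithms telescope to a matrix bounded by $\ell I$. By (4), the sum is at most $\frac3{\pi^2}\ell(\ell+2\log N+16)$. □

### 6.2 Proof of Theorem 1

*Proof.* A subscript $t$ denotes the value used in round $t$. By the optimality condition in Step 2, $g_{t,r}:=y_t+D_{t,r}\in\partial f_r(\theta_{t,r})$. Hence $\|g_{t,r}\|_{\rm op}\le1$. The next multiplier is the average of these subgradients, so $\|y_t\|_{\rm op}\le1$ for all $t$. It follows that $\|D_{t,r}\|_{\rm op}\le2$, $\|E_{t,r}\|_{\rm op}\le2$ and $P_t\preceq I/2$.

Put $\tau=K\operatorname{tr}A_{T+1}\ge1$. By Property (I),
$$\Gamma:=\sum_{t,r}\operatorname{tr}(A_tD_{t,r}^2)=8K(\operatorname{tr}A_{T+1}-\operatorname{tr}A_1)=8(\tau-1).$$
We have $\theta_{t,r}=x_{t,r}-\mathcal A_t(D_{t,r})$, and each of $x_{t,r}$, $\theta_r^\circ$ and $E_{t,r}$ sums to zero over $r$. The left side of (3) therefore equals
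$$\underbrace{\sum_{t,r}\langle E_{t,r},\tilde x_{t,r}-\theta_r^\circ\rangle}_{U}\ -\ \Gamma\ +\ \underbrace{K\sum_t\langle y^\circ-y_t,\mathcal A_t(\bar D_t)\rangle}_{V}.$$

**The multiplier term.** Write $\|Y\|_t^2=\operatorname{tr}(A_tY^2)$. Since $y_{t+1}=y_t+\bar D_t$,
$$V=\frac K2\sum_t\Big(\|y_t-y^\circ\|_t^2-\|y_{t+1}-y^\circ\|_t^2+\|\bar D_t\|_t^2\Big).$$
The matrices $A_t$ increase and $(y_t-y^\circ)^2\preceq4I$. Thus the first two terms sum to at most $4\operatorname{tr}A_T$. Also,
$$K\bar D_t^2+\sum_rE_{t,r}^2=\sum_rD_{t,r}^2=8KP_t.\tag{6}$$
Hence $V\le2\tau+\Gamma/2$.

**The center term.** We have $e^{z-z^2}\le1+z$ for $|z|\le1/2$. With the Golden–Thompson inequality $\operatorname{tr}e^{M+M'}\le\operatorname{tr}(e^Me^{M'})$, this gives
$$\operatorname{tr}Z^\pm_{t+1,r}\le\operatorname{tr}\big(Z^\pm_{t,r}(I\mp\eta E_{t,r})\big).$$
Sum over $r$ and both signs. Since $W_1=2KN$,
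$$\log W_{T+1}\le\Lambda-\eta\sum_{t,r}\langle E_{t,r},\tilde x_{t,r}\rangle.$$
On the other hand, $\log W_{T+1}$ is at least the largest eigenvalue of each exponent. So the final values of $S_r$ and $Q_r$ satisfy
$$\log W_{T+1}\ge\eta\max_r\|S_r\|_{\rm op}-\eta^2\max_r\|Q_r\|_{\rm op}.$$
Since $-\sum_r\langle S_r,\theta_r^\circ\rangle\le\max_r\|S_r\|_{\rm op}$, these two bounds and (6) give $U\le\Lambda/\eta+8K\eta\|\sum_tP_t\|_{\rm op}$.

Thus (3) holds with
$$C=\frac\Lambda\eta+8K\eta\Big\|\sum_tP_t\Big\|_{\rm op}+4-2\tau.\tag{7}$$

**The growth of the metric.** Lemma 2 applies with $\ell=\log(N\tau)$. Put $z=\tau/(2KN)$, so that $\ell\le2\Lambda+\log z$ and $Kz\le\tau/2$.

Let $\ell'=2\Lambda+\sqrt z\ge\ell$. Since $\Lambda\ge\log4$, we have $\ell+2\log N+16\le\ell'+14\Lambda\le8\ell'$. Therefore
$$\Big\|\sum_tP_t\Big\|_{\rm op}\le\tfrac83\ell'^2\le22\Lambda^2+6z.$$
For $\eta=1/(12\sqrt{K\Lambda})$, equation (7) gives
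$$C\le\Lambda/\eta+176K\eta\Lambda^2+4+(24\eta-2)\tau\le30\sqrt K\Lambda^{3/2}.$$

For a diagonal quotient all subgradients are diagonal, so all matrices in the algorithm are diagonal. Then $\|\sum_tP_t\|_{\rm op}\le3\Lambda+\frac32z$. For $\eta=1/(5\sqrt K)$ we get
$$C\le\Lambda/\eta+24K\eta\Lambda+4+(6\eta-2)\tau\le12\sqrt K\Lambda.$$
Apply Lemma 1, and multiply by $2GR$ to undo the rescaling. □

### 6.3 Proof of Theorem 2

We begin with three reductions, which also apply in Appendix 6.5.

- We draw the instance from a finite distribution, so we may fix the random seed of the algorithm.
- Extra regularizers equal to $G\|\cdot\|$ can only increase the objective, and vanish at zero. It therefore suffices to treat the smallest $k$.
- A lower bound for $\ell_1$ transfers to the nuclear norm by composing all functions with the map that extracts the diagonal. A call with $h$ is simulated by a call with $x\mapsto\min\{h(Z):\operatorname{diag}Z=x\}$. This takes Euclidean calls to Euclidean calls.

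*Proof.* The instance has two blocks of variables of very different dimensions. Hidden "vertices" in the second block can be used only after hidden "keys" in the first block have been found. A step long enough to find many keys is too long to find many vertices.

**The instance.** Set
$$m=16T,\quad\kappa=\frac1{2\sqrt T},\quad\gamma=2\kappa,\quad\nu=\frac\kappa{8m},\quad\rho=\frac\kappa8,\quad\mu=\frac{\nu\gamma\rho}6.$$
Write $n=n_1+n_2$, where $n_1=\lceil C'T^8\rceil$ for a large constant $C'$, and $n_2\ge2n_1/(\nu\gamma)=512T^2n_1$. Draw independent uniform keys $u_1,\dots,u_m\in\{\pm1\}^{n_1}$ and vertices $v_1,\dots,v_m\in\{\pm1/n_2\}^{n_2}$. Put $V\lambda=\sum_t\lambda_tv_t$, and let $\Delta=\{\lambda\in\mathbb R_+^m:\sum_t\lambda_t\le1\}$.

Let $[x]$ denote $x$ with each entry clipped to $[-m/n_1,m/n_1]$. Let $e_a(w)=\min_{w'}\{\|w'\|_1+|w-w'|^2/(2a)\}$. Its gradient is $w/a$ with entries clipped to $[-1,1]$, and $\|w\|_1-an_2/2\le e_a(w)\le\|w\|_1$. Define
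$$\varphi(x,\lambda)=\|x-[x]\|_1+\max\Big\{0,\ \max_{s\le m}\Big(\gamma\sum_{t\ge s}\lambda_t-\langle u_s,[x]\rangle-2\mu\Big)\Big\},$$
$$\mathcal R_1(x,w)=\min_{\lambda\in\Delta}\Big\{\varphi(x,\lambda)+e_{\rho/n_2}(V\lambda-w)+\sum_t(\nu t-\kappa)\lambda_t\Big\},$$
and $\mathcal L(x,w)=\|w\|_1+(\|x\|_1-5)_+$.

For $u\in\{0,\pm1\}$, the scalar function $|x-[x]|-u[x]$ has successive slopes $-1,-u,1$. Hence $\varphi$ is jointly convex, and both $\mathcal R_1$ and $\mathcal L$ are convex and $1$-Lipschitz in $\ell_1$. There is a minimizer with $w=0$ and $\|x\|_1\le5$. Thus $G=1$ and $R=5$.

A Euclidean call with center $(x^0,w^0)$ and step size $\sigma$ amounts to minimizing
$$\varphi(x,\lambda)+\frac{|x-x^0|^2}{2\sigma}+e_{\sigma+\rho/n_2}(V\lambda-w^0)+\sum_t(\nu t-\kappa)\lambda_t\tag{8}$$
over $x$ and $\lambda\in\Delta$. The answer is $(x,\ w^0+\sigma y(\lambda))$, where $y(\lambda)=\nabla e_{\sigma+\rho/n_2}(V\lambda-w^0)$. Note that
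$$\|y(\lambda)-y(\lambda')\|_\infty\le\|\lambda-\lambda'\|_1/(\rho+\sigma n_2).\tag{9}$$

**A simulated run.** Answer call $j$ using a minimizer $(x,\lambda)$ of the *truncated* version of (8), which keeps only the keys and vertices with indices at most $j$. Then query $j$ depends only on the data with indices less than $j$. The output $(\hat x,\hat w)$ depends only on the data with indices at most $T$.

Put $x^*=\gamma\sum_su_s/n_1$ and $z=\operatorname{sign}(v_1+\dots+v_T)$. With probability at least $1/2$, the following hold, the first three for every call $j$:

1. $|\langle u_j,[x^0]\rangle|\le\mu$.
2. $|\langle y(\lambda'),v_j\rangle|\le\mu$ for all $\lambda'\in\Delta$ supported on indices less than $j$.
3. $|\langle u_s,[x]\rangle|\le\mu$ and $|\langle y(\lambda),v_s\rangle|\le\mu$ for all $s>j$.
4. $|\langle u_{T+1},[\hat x]\rangle|\le\mu$.
5. $\langle u_s,x^*\rangle\ge\gamma-\mu$ for all $s$, $\ \|x^*\|_1\le5$, and $\|\frac1m\sum_tv_t\|_1\le\kappa/2+\mu$.
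6. $\langle z,v_t\rangle\ge\kappa$ for $t\le T$, and $\langle z,v_t\rangle\ge-\mu$ for $t>T$.

This follows from Hoeffding's inequality and a union bound. Here $\mu$ is of order $T^{-5/2}$, and clipped vectors have Euclidean norm at most $m/\sqrt{n_1}$. So each of the $O(T^2)$ inequalities in items 1, 3 and 4 fails with probability at most $2e^{-cC'T}$. For item 2, use (9) and a net of size $e^{O(T\log 2T)}$. At each net point, the threshold $\mu/2$ is exceeded with probability at most $2e^{-c\mu^2n_2}$. Items 5 and 6 concern averages over independent coordinates. Their means are controlled by $\sqrt{l/3}\le\mathbb E|\epsilon_1+\dots+\epsilon_l|\le\sqrt l$ for independent signs. Assume items 1–6 from now on.

**The simulated answers are correct.** Fix $j$ and put $y=y(\lambda)$. Compare $\lambda$ with the vector obtained by setting $\lambda_j$ to zero. Item 2, the monotonicity of gradients, and (9) give
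$$-\mu\le\langle y,v_j\rangle\le\mu+\lambda_j/(\rho+\sigma n_2).\tag{10}$$
Optimality in $x$ gives $\|x-x^0\|_\infty\le\sigma$. By item 1, $\langle u_j,[x]\rangle\le\mu+\sigma n_1$.

We claim that $\gamma\lambda_j\le3\mu+\sigma n_1$. Otherwise the term of key $j$ in $\varphi$ is positive. Every key term of the truncated problem contains $\gamma\lambda_j$. Decreasing $\lambda_j$ would then decrease the objective at a rate of at least $\gamma-\kappa-\mu>0$, a contradiction.

It follows that
$$\frac{\lambda_j}{\rho+\sigma n_2}\le\max\Big\{\frac{3\mu}{\gamma\rho},\frac{n_1}{\gamma n_2}\Big\}\le\frac\nu2.$$
Since $2\mu\le\nu/2$, inequality (10) and item 3 give
$$\langle y,v_t\rangle+\nu t\ \ge\ \langle y,v_j\rangle+\nu j\qquad\text{for all }t>j.\tag{11}$$

Replace the smooth term $e_{\sigma+\rho/n_2}$ in (8) by its linearization at $\lambda$. This gives a lower bound on (8), and $(x,\lambda)$ still minimizes the truncated version. Given any $(x',\lambda')$, move the mass of $\lambda'$ on indices greater than $j$ to index $j$, and drop the keys with indices greater than $j$. The remaining key terms are unchanged, so by (11) the linearized objective does not increase. Hence (8) is everywhere at least the truncated minimum. By item 3, the dropped key terms are negative at $(x,\lambda)$, so this point attains the bound. The simulated answer is therefore the true answer.

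**The error.** Take $x=x^*$, $w=0$ and $\lambda_t=1/m$. We have $[x^*]=x^*$, and item 5 gives
$$\min F\le\kappa/2+\mu+\nu m-\kappa=-3\kappa/8+\mu.$$
For every $\lambda\in\Delta$, items 4 and 6 give
$$\varphi(\hat x,\lambda)\ge\gamma\sum_{t>T}\lambda_t-3\mu,\qquad e_{\rho/n_2}(V\lambda-\hat w)+\|\hat w\|_1\ge\langle z,V\lambda\rangle-\frac\rho2\ge\kappa\sum_{t\le T}\lambda_t-\mu-\frac\rho2.$$
Thus $F(\hat x,\hat w)\ge-4\mu-\kappa/16$, and the error is at least $\kappa/4$. The expected error is at least $\kappa/8=GR/(80\sqrt T)$. □

### 6.4 Proof of Theorem 4(a)

Write $\beta=\beta(X)$. We first construct a potential by Burkholder's method [4]. The exchange of two coins below is the usual device in the proof of decoupling [17].

**Lemma 3.** *There is a convex function $\Psi$ on $X\times X^*$ with $0\le\Psi(x,y)\le\frac{\beta^2}2(\|x\|^2+\|y\|^{*2})$ and the following property. Let $z$, $d=(a,b)$ and $d'=(a',b')$ lie in $X\times X^*$, and let $\xi,\xi'$ be independent Bernoulli$(\epsilon)$ variables. Then*
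$$\mathbb E\,\Psi(z+\xi d+\xi'd')\ \ge\ \Psi(z+\epsilon d+\epsilon d')+\epsilon(1-\epsilon)\,|\langle b',a\rangle|.\tag{12}$$

*Proof.* Consider finite martingales $z_j=(x_j,y_j)$, $0\le j\le m$, with deterministic $z_0$ and
$$z_j=z_{j-1}+(\xi_j-\epsilon_j)(a_j,b_j)+(\xi'_j-\epsilon_j)(a'_j,b'_j).$$
Here $\epsilon_j,a_j,b_j,a_j',b_j'$ are functions of the earlier coins. Given these, $\xi_j$ and $\xi_j'$ are independent Bernoulli$(\epsilon_j)$. Define the *gain* of the martingale to be $\mathbb E\sum_j\epsilon_j(1-\epsilon_j)|\langle b_j',a_j\rangle|$.

Let $s_j$ be the sign of $\langle b_j',a_j\rangle$, and put
$$M=\sum_js_j(\xi_j-\epsilon_j)a_j,\qquad M'=\sum_js_j(\xi'_j-\epsilon_j)a_j.$$
If $\xi_j$ is revealed before $\xi'_j$, then $M$ is a martingale transform of $x_m$. Hence $\|M\|_{L^2}\le\beta\|x_m\|_{L^2}$. Next, write
$$\xi_j-\epsilon_j=\tfrac12(\xi_j+\xi_j'-2\epsilon_j)+\tfrac12(\xi_j-\xi_j').$$
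If $\xi_j+\xi_j'$ is revealed first, these are two consecutive martingale differences. Changing the sign of the second turns $M$ into $M'$. Hence $\|M'\|_{L^2}\le\beta^2\|x_m\|_{L^2}$. The gain equals $\mathbb E\langle y_m,M'\rangle$, so it is at most $\frac{\beta^2}2\mathbb E(\|x_m\|^2+\|y_m\|^{*2})$.

Let $\Psi(z)$ be the infimum of this last quantity minus the gain, over all such martingales that start at $z$. Then $\Psi\ge0$, and the constant martingale gives the upper bound. To obtain (12), take one step from $z+\epsilon d+\epsilon d'$ and continue almost optimally from each of the four outcomes. The case $d'=0$ of (12) is convexity. □

*Proof of Theorem 4(a).* Use the normalization of Section 3. Let
$$\mathcal Z=\Big\{(x_0,\dots,x_k,y):\ \sum_rx_r=0,\ \ \sum_r\|x_r\|\le1,\ \ \|y\|^*\le2\Big\}.$$
Start with $\Phi_1=2K\sum_r\Psi(x_r,y)$. In round $t$, let $z=(x,y)$ minimize $\Phi_t$ on $\mathcal Z$, and put $\delta(z')=(\Phi_t(z')-\Phi_t(z))/(2K)$. Call $f_r$ with
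$$h_r(\theta)=\max_{z'=(x',y')\in\mathcal Z}\big\{\langle y',x_r-\theta\rangle-\delta(z')\big\}.\tag{13}$$
This function is convex and grows like $2\|\theta\|$. Given the answers $\theta_r,g_r$, set $\Phi_{t+1}=\Phi_t+\ell_t$, where
$$\ell_t(z')=\sum_r\langle g_r-y',\,x'_r-\theta_r\rangle.$$
These are the cuts of projective splitting [8]. They are affine on the subspace $\sum_rx_r'=0$, so $\Phi_t$ is convex there.

We claim that for all $z',z''\in\mathcal Z$ and all $r$,
$$|\langle y''-y,\ x_r'-x_r\rangle|\le\delta(z')+\delta(z'').\tag{14}$$
Put $d=z'-z$ and $d'=z''-z$. For $\epsilon\le1/2$, the point $z+\epsilon d+\epsilon d'$ lies in $\mathcal Z$. Applying (12) to each summand of $\Phi_1$, and using the minimality of $z$, gives
$$\mathbb E\,\Phi_t(z+\xi d+\xi'd')-\Phi_t(z)\ge2K\epsilon(1-\epsilon)\,|\langle y''-y,\ x_r'-x_r\rangle|.$$
The left side is $2K\epsilon(\delta(z')+\delta(z''))+O(\epsilon^2)$. Dividing by $\epsilon$ and letting $\epsilon\to0$ proves (14).

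The set of maximizers in (13) is convex. Since $g_r\in-\partial h_r(\theta_r)$, we therefore have $g_r=y''$ for some maximizer $z''$ at $\theta=\theta_r$. For every $z'\in\mathcal Z$, maximality and (14) give
$$\langle g_r-y',x_r-\theta_r\rangle\ge\delta(z'')-\delta(z'),\qquad\langle g_r-y,x_r'-x_r\rangle\ge-\delta(z')-\delta(z'').$$
Add these inequalities and sum over $r$. Since $\sum_r(x_r'-x_r)=0$, the result is $\ell_t(z')\ge-2K\delta(z')$. Thus $\min_{\mathcal Z}\Phi_{t+1}\ge\min_{\mathcal Z}\Phi_t\ge0$.

For $\|y^\circ\|^*\le1$, the left side of (3) is therefore
$$-\sum_t\ell_t(\theta^\circ,y^\circ)\le\Phi_1(\theta^\circ,y^\circ)\le K(K+1)\beta^2.$$
Apply Lemma 1 and multiply by $2GR$. □

### 6.5 Proofs of Theorems 3 and 4(b)

We convert a martingale into a hard instance. As in [1, 27], the pieces of a chain alternate between two functions. As in [18], small offsets hide the later pieces.

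**Proposition 1.** *Let $p\in\{1,2\}$, with conjugate exponent $p'$. Let $0=y_0,y_1,\dots,y_m$ be an $X^*$-valued martingale on $\{\pm1\}^m$ with the coordinate filtration, and let $x:\{\pm1\}^m\to X$. Suppose that $\|x\|_{L^p}\le1$, that $\|y_m\|_{L^{p'}}\le1$, and that all values of $\|x\|$ and $\|y_l\|^*$ are at most $B$, where $B\ge1$. Put*
$$\delta_l=\mathbb E\langle y_l-y_{l-1},x\rangle,\qquad b=\sum_l|\delta_l|.$$
*If $b\ge1/2$, $T\ge m$ and $N\ge CB^4T^6$, then $\mathcal E_T(\ell_p^N(X))\ge b/(384\,T)$.*

*Proof.* Normalize the norm and the pairing of $\ell_p^N(X)$ by using averages over the $N$ coordinates. Put $\delta=b/(6T)$, $\mu=\delta/(32T)$ and $m_l=\lfloor3T|\delta_l|/b\rfloor$. Then $\sum_lm_l\ge2T$.

**The slopes.** Give each coordinate $i$ three independent uniform variables: a path $\omega_i\in\{\pm1\}^m$, a sign $s_i$, and a label from a finite set whose size is divisible by every nonzero $m_l$. Put $x^*(i)=s_ix(\omega_i)$. Each coordinate also has a clock, which starts at zero. A *snapshot* is the vector whose $i$-th coordinate is $y_l(\omega_i)$, where $l$ is the current clock of $i$.

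For $l=1,\dots,m$ in turn, advance all clocks from $l-1$ to $l$ as follows. If $m_l=0$, advance them all and record nothing. Otherwise divide the label set into $m_l$ equal parts. For each part in turn:

- advance its coordinates with $s_i\delta_l<0$, and record a snapshot;
- advance its other coordinates, and record a snapshot.

Let $Y_1,\dots,Y_{4T}$ be the first $4T$ snapshots. At an even snapshot the clocks do not depend on the signs $s_i$. At an odd snapshot in stage $l$, an additional event of probability $1/(2m_l)$ contributes $-|\delta_l|$. Hence
$$\mathbb E\langle Y_t,x^*\rangle=0\ \ (t\text{ even}),\qquad\mathbb E\langle Y_t,x^*\rangle\le-\delta\ \ (t\text{ odd}).\tag{15}$$

Let $\mathcal F_t$ be generated by the signs $s_i$, the labels, and the path entries used up to snapshot $t$. For $t'>t$, conditionally on $\mathcal F_t$, the coordinates of $Y_{t'}-Y_t$ are independent, centered and bounded by $2B$.

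**The instance.** Let $\mathcal D=\{\theta:\|\theta\|\le2,\ \max_i\|\theta(i)\|\le B\}$. Take $\mathcal L=2\|\cdot\|$, and for $r=1,2$ take
$$\mathcal R_r(\theta)=\min_{\theta'\in\mathcal D}\Big\{\max_{t\equiv r\ (\mathrm{mod}\ 2)}\big(\langle Y_t,\theta'\rangle-t\mu\big)+2\|\theta-\theta'\|\Big\}.$$
These functions are convex and $2$-Lipschitz. Replacing $\theta_r$ by a minimizing $\theta'$ does not increase $F$, so $F$ has a minimizer in $\mathcal D^2$. Thus $G=2$ and $R=4$. Calls to the loss reveal nothing.

**A simulated run.** If call $j$ names $\mathcal R_r$, let $j'\in\{j,j+1\}$ have the parity of $r$. Answer the call, by a fixed rule, for the truncated function that keeps only the pieces with $t\le j'$. Let $\theta$ be the answer, and let $\theta'\in\mathcal D$ attain the minimum in the truncated function at $\theta$. By induction, query $j$ is $\mathcal F_j$-measurable, and $\theta,\theta'$ are $\mathcal F_{j'}$-measurable. The output $\hat\theta$ is $\mathcal F_{T+1}$-measurable.

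Consider the following conditions:

1. For every call and every $t>j'$, $\ |\langle Y_t-Y_{j'},\theta'\rangle|\le\mu$.
2. Every $\langle Y_t,x^*\rangle$ is within $\mu$ of its mean.
3. $\|x^*\|\le2$, and $\|Y_t\|^*\le2$ for all $t$.

For $p=1$ the bound on $\|Y_t\|^*$ always holds. Each of the other $O(T^2)$ inequalities concerns an average with variance at most $4B^4/N$. Since $\mu\ge1/(384T^2)$, Chebyshev's inequality shows that all of them hold with probability at least $3/4$.

Under condition 1, the omitted pieces do not exceed piece $j'$ at $\theta'$. So $\mathcal R_r$ agrees with its truncation at $\theta$, and it is at least its truncation everywhere. The simulated minimizer, value and subgradient are therefore valid for $\mathcal R_r$. We let the oracle return them whenever they are valid.

**The error.** By (15) and conditions 2 and 3,
$$\min F\le F(x^*,-x^*)\le-\delta+2\mu.$$
Under condition 3, each $\mathcal R_r$ is at least each of its affine pieces. Hence
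$$F(\hat\theta)\ge\langle Y_{4T-1},\hat\theta_1\rangle+\langle Y_{4T},\hat\theta_2\rangle+2\|\hat\theta_1+\hat\theta_2\|-8T\mu\ge\langle Y_{4T-1}-Y_{4T},\hat\theta_1\rangle-\delta/4.$$
Between these two snapshots each clock advances by at most one step. The last inner product is thus symmetric conditionally on $\mathcal F_{4T-1}$, and it is nonnegative with probability at least $1/2$. So the error is at least $\delta/2$ with probability at least $1/4$. Dividing the expected error $\delta/8$ by $GR=8$ gives the claim. □

*Proof of Theorem 4(b).* By the facts in Section 2, there are an $X^*$-valued martingale on some $\{\pm1\}^m$ with $y_0=0$ and $\|y_m\|_{L^2}=1$, and signs $\alpha_l$, such that
$$\Big\|\sum_l\alpha_l(y_l-y_{l-1})\Big\|_{L^2}\ge\beta(X)/2.$$
Let $x$ be a unit vector of $L^2(X)$ that norms this sum. Then $b\ge\beta(X)/2\ge1/2$, and Proposition 1 applies with $p=2$ for every $T\ge m$. The final assertion of the theorem follows from (a) and (b). □

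*Proof of Theorem 3.* Take $X=\mathbb R$, $p=1$, $N=n$, and
$$x(\omega)=2^m\,\mathbf 1\{\omega_1=\dots=\omega_m=1\},\qquad y_l-y_{l-1}=\tfrac12(-1)^l\omega_l\,\mathbf 1\{\omega_1=\dots=\omega_{l-1}=1\}.$$
The martingale alternates between $0$ and $-1/2$ until the first entry equal to $-1$, when it takes its last step. So $|y_l|\le1$. Also $\mathbb E|x|=1$ and $\delta_l=(-1)^l/2$. Thus $b=m/2$, and we may take $B=2^m$.

Choose $m=\min\{T,\lfloor\frac18\log_2n\rfloor\}$. Then $B^4\le\sqrt n$, so Proposition 1 applies when $n\ge CT^{12}$ for a large enough $C$. It gives $\mathcal E_T(\ell_1^n)\ge m/(768\,T)$. The nuclear norm case follows from the reduction in Appendix 6.3. □
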